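# Single-Source Discounted Shortest Paths and Discounted Distance Preservers

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinary shortest paths from a single source can be chosen to form a tree, but discounted shortest paths cannot. We determine, up to logarithmic factors, how many edges they need. In an $n$-vertex directed graph with real edge costs and a single discount factor, the discounted distances from any source are preserved by a subgraph with $O(n^{3/2}\log^3 n)$ edges. For every discount factor in $(0,1)$, there are acyclic graphs in which $\Omega(n^{3/2})$ edges are necessary. More generally, for $p\le n^2$ pairs of vertices the worst case is $\tilde\Theta(n\sqrt p)$ edges. The same bound holds for hop-bounded shortest paths with nonnegative weights. If each edge may have its own discount factor, a single source may need $\Omega(n^2)$ edges. If the costs lie in $[1,W]$ and a factor of $1+\varepsilon$ may be lost, a single source needs only $O(n\varepsilon^{-1}\log(nW))$ edges.

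## 1 Introduction

The *discounted cost* of a walk in a directed graph is the sum of its edge costs, with the cost of the $i$-th edge scaled by $\lambda^{i-1}$. Here $0<\lambda<1$ is the *discount factor*. Minimizing this cost over infinite walks amounts to solving a Deterministic Markov Decision Process (DMDP). Minimizing it over the walks between two given vertices defines the *discounted distance* between them.

Madani, Thorup and Zwick [9] studied the computation of all discounted distances and gave a randomized $\tilde O(m^{1/2}n^2)$-time algorithm for graphs with $n$ vertices and $m$ edges. Karczmarz [8] obtained a deterministic $\tilde O(n^{3/2}m^{3/4})$-time algorithm. The main obstacle, pointed out in [9], is an asymmetry. Optimality is inherited by suffixes but not by prefixes, since it may pay to take a detour in order to postpone an expensive edge.

For a single *target*, the suffix property is enough: $2n$ edges preserve all the discounted distances to it. For a single *source*, the argument that produces a shortest-path tree breaks down. What takes the place of the tree? That is, how many edges must be kept so that no discounted distance from the source changes? We are not aware of earlier work on this question.

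A subgraph that retains the distances of $p$ given pairs is called a *distance preserver*. For ordinary distances in weighted directed graphs, Coppersmith and Elkin [6] proved an upper bound of $O(n\sqrt p)$ and a lower bound of $\Omega(n^{2/3}p^{2/3})$. Bodwin [4] proved an upper bound of $O(n+n^{2/3}p)$. (For later work, see [5],[7],[12],[13].) The upper bounds of [4],[6] rest on *consistency*: two shortest paths can be chosen so that they never meet, separate and meet again. Two unique discounted shortest paths from the same source may do this $\Omega(n)$ times.

We show that the answer to the question is $\tilde\Theta(n^{3/2})$. For every fixed $\lambda$ and every $p\le n^2$, we construct acyclic graphs in which $p$ pairs need $\Omega(n\sqrt p)$ edges. When $p\le n$, the pairs have a common source. We then prove that, with a single discount factor, $O(n\sqrt p\log^3 n)$ edges suffice for any $p$ pairs in any directed graph. Discounted preservers are thus provably larger than ordinary ones. For $p=n^{1/3}$, for example, ordinary preservers have linear size [4], while discounted ones may need $\Omega(n^{7/6})$ edges.

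We also allow each edge to have its own discount factor. The upper bound is unchanged as long as the rates $\ln(1/\lambda(e))$ are within a polynomial factor of each other. With $\kappa$ arbitrary discount factors it becomes $O(\kappa n\sqrt p\log^3 n)$, and for $\kappa\le p\le n$ we prove a single-source lower bound of $\Omega(n\sqrt{\kappa p})$. Some restriction on the discount factors is therefore necessary, although we do not determine the exact dependence on $\kappa$. Finally, we show that approximate single-source preservers have near-linear size when the costs are positive and polynomially bounded.

The upper bound is the main part of the paper. It follows from a general theorem about paths that are nearly Pareto-optimal for two criteria. This theorem also gives nearly tight bounds for preserving hop-bounded distances.

Our proof borrows from the *approximate topological orders* of Bernstein, Probst Gutenberg and Wulff-Nilsen [3]. The idea of charging an edge for the vertices it skips is taken from there, and Lemma 5.3 is a variant of their randomized decomposition. Ashvinkumar, Bernstein and Karczmarz [1] use related decompositions to approximate bicriteria shortest paths. A bound of the same shape as ours, for edge-disjoint shortest paths of equal length in unweighted graphs, follows from a theorem of Varadarajan and Venkataraman [11]. In our setting the paths are exact, and each is optimal for a different trade-off between the two criteria, with no bound on the range of the costs. The new ingredients are Lemmas 5.2 and 5.4, which let a few orders serve all these paths at once.

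## 2 Discounted distance preservers

Let $G=(V,E,c,\lambda)$ be a directed graph with $n\ge2$ vertices and no parallel edges, where $c:E\to\mathbb R$ and $\lambda:E\to(0,1)$. The discount is *uniform* if $\lambda$ is constant. A *walk* may repeat vertices and a *path* may not. Both may be empty. For a walk $P=e_1\cdots e_k$ let

$$\lambda(P)=\prod_{i=1}^k\lambda(e_i),\qquad c(P)=\sum_{i=1}^k\lambda(e_1\cdots e_{i-1})\,c(e_i).$$

Thus $c(PQ)=c(P)+\lambda(P)c(Q)$. The discounted distance $d_G(s,t)$ is the infimum of $c(P)$ over all walks from $s$ to $t$. It need not be attained. A *preserver* for a set of pairs is a subgraph $H$ with $d_H(s,t)=d_G(s,t)$ for each pair $(s,t)$ in the set.

The *length* of an edge is $\ell(e)=\ln(1/\lambda(e))$, and the length of a walk is the sum of the lengths of its edges. Let $\kappa$ be the number of distinct edge lengths and let $\rho$ be the ratio of the largest to the smallest. With logarithms to base 2, put

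$$\Lambda=\min\{\kappa\log n,\ \log(n\rho)\}.$$

For a uniform discount, $\Lambda=\log n$ and length is proportional to the number of edges.

We use the following standard fact about DMDPs (see [9, Theorem 2.1], [8], [10]).

**THEOREM 2.1.** *Suppose that every vertex has an outgoing edge, and let $x(u)$ be the infimum of the costs of the infinite walks from $u$. Then*
$$x(u)=\min_{(u,v)\in E}\big(c(u,v)+\lambda(u,v)x(v)\big).$$
*If one minimizing edge is selected at each vertex, then following the selected edges from any $u$ gives an infinite walk of cost $x(u)$.*

A *component* is a strongly connected component. As in [9], we apply Theorem 2.1 separately to each component that contains an edge. From now on $x(u)$ denotes the value of $u$ within its component, and the selected edges are called *strategy edges*. Let $H_0$ consist of the strategy edges, together with a spanning in-tree and a spanning out-tree with a common root in each component. It has at most $3n$ edges.

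**DEFINITION 2.1.** *A walk $P$ from $s$ to $t$ is* optimal *if, for some real $y$, it minimizes $c(P)+\lambda(P)y$ over all walks from $s$ to $t$, and has the smallest length among the minimizers.*

If the minimum is attained for a given $y$, then an optimal walk for $y$ exists, because only finitely many walks have length below any given bound. The parameter $y$ lets us handle distances that are not attained, whose structure was described in [9].

**LEMMA 2.1.** *If $t$ is reachable from $s$, then there are an optimal walk $P$ and a path $P'$ with the following property. Every subgraph that contains $H_0$, $P$, and the edges of $P'$ that join different components preserves $d_G(s,t)$.*

*Proof.* If the distance is attained, take $P$ optimal for $y=0$ and $P'$ empty. Suppose that it is not.

Let $U$ be the set of vertices that can reach $t$. Add to $G[U]$ a vertex $t^*$, an edge $(t,t^*)$ and a loop at $t^*$, both of cost 0. The infinite walks from $s$ that enter $t^*$ have exactly the costs of the walks from $s$ to $t$. The cost of an infinite walk that stays in $U$ is a limit of such costs, as we can follow a long prefix of it and then a path to $t$. The value of $s$ in this DMDP is therefore $d_G(s,t)$.

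By Theorem 2.1, this value is attained by a walk $P_0$ from $s$ to some vertex $u$, followed by a cycle repeated forever. Since the distance is not attained, the cycle lies in $U$. Hence $d_G(s,t)\ge c(P_0)+\lambda(P_0)x(u)$.

Let $P'$ be a path from $u$ to $t$, and let $P$ be any walk from $s$ to $u$. Follow $P$, then $k$ strategy edges, then a path to $t$ that uses only $H_0$ and the edges of $P'$ between components. As $k\to\infty$, the cost tends to $c(P)+\lambda(P)x(u)$, which is thus at least $d_G(s,t)$. So the minimum for $y=x(u)$ is attained and equals $d_G(s,t)$. Take $P$ optimal for this $y$. The walks just described lie in the required subgraph. $\square$

The auxiliary DMDP in this proof does not depend on $s$. Its selected edges and an in-tree rooted at $t$ give the single-target preserver with $2n$ edges mentioned above.

## 3 First lower bound

Both of our lower bounds use the *jump graph*. Its vertices are $0,1,\dots,N-1$. For each $1\le j\le J$ it has all the edges $(i,i+j)$, which we call *$j$-jumps*. If $J\le N/2$, it has at least $NJ/2$ edges. Its edges split into $J(J+1)/2$ paths, one for each $j$ and each residue modulo $j$.

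We make each of these paths a part of a unique discounted shortest path. Each target is entered by an expensive edge, which a path postpones by using small jumps. Jumps that are too small are even more expensive. (Exponentially separated costs are used for ordinary preservers in [7].)

**THEOREM 3.1.** *Let $0<\lambda<1$, $n\ge12$ and $1\le p\le n^2$. There are an acyclic graph with at most $n$ vertices, nonnegative costs and uniform discount $\lambda$, and a set of at most $p$ pairs, for which every preserver has $\Omega(n\sqrt p)$ edges. If $p\le n$, the pairs have a common source. The implied constant does not depend on $\lambda$.*

*Proof.* Let $N=\lfloor n/3\rfloor$ and give each $j$-jump the cost $M^{-3j}$. The cost of every path below is a polynomial in $1/M$. We take $M$ so large that costs compare lexicographically, beginning with the highest power of $M$.

Suppose first that $p\le n$, and let $J=\lfloor\sqrt{\min\{p,N\}}\rfloor$. Add a path $s_J\to s_{J-1}\to\dots\to s_1$ whose edges cost 0. The source is $s_J$. For each $j\le J$, add:

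- an edge $(s_j,r)$ of cost $(j-r)M^{1-3j}$, for each $0\le r<j$;
- a target $t_{j,z}$ and an edge $(z,t_{j,z})$ of cost $M^{2-3j}$, for each $N-j\le z<N$.

There are at most $J^2\le p$ targets and at most $N+2J^2\le n$ vertices.

Consider a cheapest path to $t_{j,z}$. Some path to this target has no term above $M^{2-3j}$. So the cheapest path uses no $j'$-jump with $j'<j$, and it enters the jump graph from some $s_{j'}$ with $j'\ge j$.

The coefficient of $M^{2-3j}$ is $\lambda^h$, where $h$ is the number of edges before the last. It is minimized exactly when the path enters from $s_j$ and makes $\lfloor z/j\rfloor$ jumps. The entry vertex $r$ then satisfies $r\le z\bmod j$. The coefficient of $M^{1-3j}$ is $(j-r)\lambda^{J-j}$, so $r=z\bmod j$, and all the jumps are $j$-jumps.

The cheapest path is therefore unique, and it contains all the $j$-jumps in the residue class of $z$. A preserver must contain the whole jump graph, which has $\Omega(n\sqrt p)$ edges.

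For $p>n$, let $J=\lfloor\min\{\sqrt p,N/2\}\rfloor$. Add to the jump graph only the targets $t_1,\dots,t_J$, with an edge $(z,t_j)$ of cost $M^{2-3j}+zM^{1-3j}$ for all $z$ and $j$. The pairs are $(r,t_j)$ for $0\le r<j\le J$. A cheapest path from $r$ to $t_j$ avoids jumps smaller than $j$. Subject to this, it makes as many jumps as possible, namely $k=\lfloor(N-1-r)/j\rfloor$. Subject to that, it exits as early as possible, namely at $r+kj$. Again every jump is needed. $\square$

## 4 Second lower bound

The costs in Theorem 3.1 have an exponential range. We next show that polynomially bounded costs are enough when $\lambda$ is close to 1. The same construction shows the effect of having several discount factors. Like the geometric lower bounds for ordinary preservers [2],[6], it uses convex costs to make equal steps optimal.

**THEOREM 4.1.** *Let $n\ge12$ and $1\le\kappa\le p\le n$. There are a graph with at most $n$ vertices and at most $\kappa$ distinct discount factors, a source, and at most $p$ targets, for which every preserver has $\Omega(n\sqrt{\kappa p})$ edges. The costs are positive integers bounded by $n^{O(\kappa)}$, and $\rho\le n^{O(\kappa)}$. For $\kappa=1$ the graph is acyclic.*

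*Proof.* Let $N$ be a prime in $[n/4,n/2]$. At the loss of a constant factor, assume that $\kappa\le p\le N-1$. Put $J=\lfloor\sqrt{p/\kappa}\rfloor$ and $M=N^4$.

Choose nonzero $g_1,\dots,g_\kappa\in\mathbb Z_N$ so that the residues $jg_i$, for $1\le j\le J$ and $1\le i\le\kappa$, are distinct. This can be done greedily, since the earlier choices exclude at most $(\kappa-1)J^2<N-1$ values of $g_i$.

Place $\kappa$ copies of the jump graph on the vertex set $\mathbb Z_N$, with vertex $z$ of copy $i$ placed at $zg_i$. The copies are edge-disjoint. A $j$-jump of copy $i$ has cost $j^2M^i$ and discount factor $1-M^{-i}$. The source is 0.

For each $i\le\kappa$, each $j\le J$ and each integer $0\le\Delta<j/2$, add a target. With $k=\lfloor(N-1)/j\rfloor$ and $z=kj-\Delta$, this target is entered by one edge, from $zg_i$. The edge has cost $-X$, where $X=j^2M^{2i}$, and discount factor $1-1/M$. There are at most $\kappa J^2\le p$ targets.

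Fix such a target. A walk that reaches it after the jumps $e_1,\dots,e_r$ costs

$$-X+\sum_{h=1}^r\lambda(e_1\cdots e_{h-1})\Big(c(e_h)+\big(1-\lambda(e_h)\big)X\Big).\tag{1}$$

For a $j'$-jump of copy $i'$, the expression in large parentheses equals $j'^2M^{i'}+j^2M^{2i-i'}$. This is $(j'^2+j^2)M^i$ if $i'=i$, and at least $M^{i+1}$ otherwise.

A walk that stays in copy $i$ has fewer than $N$ jumps, so the sum in (1) is at most $2N^2M^i$. Any other walk leaves copy $i$ within $N$ steps, so the sum is at least $(1-1/M)^NM^{i+1}\ge M^{i+1}/2>2N^2M^i$. We may thus restrict attention to paths in copy $i$.

Let such a path have jumps of sizes $j_1,\dots,j_r$, which add up to $z$. The sum in (1), divided by $M^i$, lies in $(S-1,S]$, where $S$ is the integer

$$S=\sum_h(j_h^2+j^2)=2jz+\sum_h(j_h-j)^2.$$

Indeed, discounting changes this sum by at most $N^2J^2/M<1$. A cheapest path therefore minimizes $S$. Now

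$$\sum_h(j_h-j)^2\ \ge\ \Big|\sum_h(j_h-j)\Big|\ =\ |(k-r)j-\Delta|\ \ge\ \Delta.$$

Equality holds throughout exactly when $r=k$, with $\Delta$ jumps of size $j-1$ and all the others of size $j$. This is possible because $k\ge j$. Since the discount weights strictly decrease, the smaller jumps come first.

The cheapest path is thus unique, and all other walks are bounded away from it in cost. It contains $k-\Delta\ge k/2$ $j$-jumps of copy $i$, all in the residue class $-\Delta$ modulo $j$. Different targets force disjoint sets of such jumps. Each pair $(i,j)$ forces at least $jk/4\ge(N-1)/8$ edges, for a total of $\Omega(\kappa JN)=\Omega(n\sqrt{\kappa p})$.

To make all the costs positive, let $K=M^{2\kappa+1}$. Add $(1-\lambda(e))K$ to the cost of every jump $e$, and add $K$ to the cost of every edge into a target. This adds exactly $K$ to the cost of every walk from the source to a target. $\square$

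Taking $\kappa=p=n$ shows that with unrestricted discount factors one source may need $\Omega(n^2)$ edges.

## 5 Upper bound

**The basic idea.** In an acyclic graph, fix a topological order. At most $nq$ edges skip fewer than $q$ vertices, and a path has at most $n/q$ other edges. So *any* $p$ paths cover only $O(n\sqrt p)$ edges. In a graph with cycles, $n$ paths may cover $\Omega(n^2)$ edges, so optimality must be used.

We first show that within a component an optimal walk cannot be substantially shortcut in two criteria at once. For each scale of length, we then build a random order that is nearly topological for the pieces of the walks at that scale. An edge is measured in the order of one scale, but only the vertices that are close to it at the next scale are counted. The randomness is used only in the analysis.

### 5.1 Spans

Let $\tau$ be a linear order on $V$, and let $\Pi$ be a partition of $V$ into intervals of $\tau$. An edge is *internal* if its ends are in the same part. Otherwise it is *forward* or *backward*, according to its direction in $\tau$. For $Y\subseteq V$, the *$Y$-span* of an edge is the number of vertices of $Y$ that lie strictly between its ends in $\tau$.

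**LEMMA 5.1.** *If a walk has $\beta$ backward edges, then the $Y$-spans of its non-internal edges add up to at most $(3\beta+2)|Y|$.*

*Proof.* Fix $z\in Y$. Removing the backward edges leaves at most $\beta+1$ pieces, each of which visits the parts in order. In each piece, $z$ lies between the ends of at most two forward edges. Indeed, if there were three, the middle one would have both ends in the part of $z$. So $z$ is counted at most $\beta+2(\beta+1)$ times. $\square$

**COROLLARY 5.1.** *Any $p$ walks contain $O(n\sqrt p)$ distinct edges that join different components.*

*Proof.* Let $\Pi$ consist of the components in topological order, so that no edge is backward, and let $Y=V$. At most $nq$ forward edges have span less than $q$. Each walk contains at most $2n/q$ other forward edges. Take $q=\lceil\sqrt p\,\rceil$. $\square$

### 5.2 Taut paths

Suppose that each edge has a *weight* $w(e)\ge0$ as well as a length $\ell(e)>0$. Weights, like lengths, are added along walks without discounting.

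**DEFINITION 5.1.** *A walk is* taut *if there is no subwalk $R_1R_2$ of it, and no walk $Q$ with the same first and last vertices as $R_1R_2$, such that*
$$w(Q)\le w(R_1)\quad\text{and}\quad \ell(Q)<\ell(R_2).$$

Taking $Q$ and $R_1$ empty shows that a taut walk is a path. Tautness is weaker than Pareto-optimality, as the weight and the length of $Q$ are compared with those of disjoint pieces of the subwalk.

For an edge $(u,v)$ inside a component of $G$, we use the reduced cost of [9] as its weight:

$$w(u,v)=c(u,v)+\lambda(u,v)x(v)-x(u).$$

By Theorem 2.1, the weights are nonnegative and the strategy edges have weight 0. The edges of a walk that lie inside a given component form a single subwalk.

**LEMMA 5.2.** *The part of an optimal walk that lies inside a component is taut in that component.*

*Proof.* Let $P=ARB$ be optimal for $y$, where $R$ leads from $u$ to $v$ inside a component that contains an edge. Put $y'=c(B)+\lambda(B)y$. For a walk $Q$ from $u$ to $v$, put $\phi(Q)=c(Q)+\lambda(Q)y'$. Comparing $P$ with $AQB$ gives $\phi(Q)\ge\phi(R)$, and the inequality is strict if $\ell(Q)<\ell(R)$.

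Let $\tilde w(Q)$ be the *discounted* sum of the weights along $Q$. By telescoping, $\tilde w(Q)=c(Q)+\lambda(Q)x(v)-x(u)$. For every walk we also have $\lambda(Q)w(Q)\le\tilde w(Q)\le w(Q)$.

Put $g=x(u)-\phi(R)$ and $g'=x(v)-y'$. Then $\phi(Q)-\phi(R)=g+\tilde w(Q)-\lambda(Q)g'$, and hence

$$g'\le\frac{g+\tilde w(Q)}{\lambda(Q)}.\tag{2}$$

Equality holds for $Q=R$, and the inequality is strict if $\ell(Q)<\ell(R)$.

Let $Q$ consist of $k$ strategy edges followed by a path to $v$. As $k\to\infty$, both $\lambda(Q)$ and $\tilde w(Q)$ tend to 0. By (2), $g\ge\lambda(Q)g'-\tilde w(Q)$, so $g\ge0$.

Now suppose that $R=R_1R_2$, and that some walk $Q$ from $u$ to $v$ has $w(Q)\le w(R_1)$ and $\ell(Q)<\ell(R_2)$. Then $\lambda(Q)>\lambda(R_2)$. Using $g\ge0$ and the strict form of (2), we get

$$g'=\frac{g+\tilde w(R)}{\lambda(R)}\ \ge\ \frac{g+\lambda(R_1)w(R_1)}{\lambda(R_1)\lambda(R_2)}\ \ge\ \frac{g+w(R_1)}{\lambda(R_2)}\ \ge\ \frac{g+\tilde w(Q)}{\lambda(Q)}\ >\ g',$$

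a contradiction. $\square$

Discounting plays no further role. The next two subsections prove the following theorem, in which $\Lambda$ is defined from the lengths as in Section 2.

**THEOREM 5.1.** *In a directed graph with $n\ge2$ vertices, no parallel edges, nonnegative weights and positive lengths, any $p$ taut paths contain $O(n\sqrt p\,\Lambda\log^2 n)$ distinct edges.*

### 5.3 Two orders for each scale

The next lemma fixes a length scale $a$ and treats all weight budgets $b$ simultaneously. Parts (i) and (iii) adapt the decomposition of [3]. The second order $\sigma$, and part (ii), are needed for Lemma 5.4.

**LEMMA 5.3.** *Let $a>0$, and let $B$ be a finite set of nonnegative reals. There is a random choice of two linear orders $\tau,\sigma$ on $V$, and of partitions $\Pi(b)$ of $V$ for $b\in B$, with the following properties.*

*(i) Every part of $\Pi(b)$ is an interval in both orders. If $u,v$ are in the same part, then some walk $Q$ from $u$ to $v$ has $\ell(Q)<a$ and $w(Q)\le b$.*

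*(ii) For every vertex $z$, the parts that contain $z$, over all $b\in B$, have at most $1+\log n$ distinct first vertices in $\sigma$.*

*(iii) Let $R$ be a fixed path with $w(R)=b\in B$ whose length, excluding its last edge, is less than $a$. The expected number of edges of $R$ that are backward for $\tau$ and $\Pi(b)$ is $O(\log^2 n)$.*

*Proof.* Let $\delta_b(e)=\ell(e)/a+w(e)/b$, where $0/0=0$ and $w/0=\infty$ for $w>0$. Let $\mathrm{dist}_b$ be the ordinary distance in the whole graph with respect to $\delta_b$.

We maintain a partition, initially $\{V\}$, and two orders on its parts. The budgets $b$ are processed in decreasing order. While some part $X$ contains vertices $u,v$ with $\mathrm{dist}_b(u,v)\ge1$, we split $X$ as follows. The sets

$$\{z\in X:\mathrm{dist}_b(u,z)<\tfrac12\}\quad\text{and}\quad\{z\in X:\mathrm{dist}_b(z,v)<\tfrac12\}$$

are disjoint, so one of them has size at most $|X|/2$. Draw $\xi$ from the exponential distribution with rate $\theta=4\ln n$. Let $r=\xi$ if $\xi<1/2$, and $r=0$ otherwise.

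- If the first set has size at most $|X|/2$, let $S=\{z\in X:\mathrm{dist}_b(u,z)\le r\}$. In $\tau$, replace $X$ by $X\setminus S$ followed by $S$.
- Otherwise, let $S=\{z\in X:\mathrm{dist}_b(z,v)\le r\}$. In $\tau$, replace $X$ by $S$ followed by $X\setminus S$.

In both cases, replace $X$ in $\sigma$ by $X\setminus S$ followed by $S$. Note that $1\le|S|\le|X|/2$. When no split is possible, the current partition is $\Pi(b)$. After the last budget, order the vertices within each part arbitrarily. There are fewer than $n$ splits in all.

Part (i) follows from the stopping rule. For (ii), note that $X$ and $X\setminus S$ have the same first vertex in the final order $\sigma$. The first vertex of the part of $z$ therefore changes only when $z\in S$, and then the size of that part is at least halved.

For (iii), fix an edge $e$ of $R$. It is backward for $\Pi(b)$ only if it was made backward by a split at some budget $b'\ge b$. For such a budget, $\delta_{b'}(e)\le\delta_b(e)$.

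Condition on the history up to a split of a part that contains both ends of $e$. In the first case, let $D$ be the $\mathrm{dist}_{b'}$-distance from $u$ to the tail of $e$. In the second case, let it be the distance from the head of $e$ to $v$. In both cases $e$ becomes backward only if $D\le r<D+\delta_b(e)$. Since $\Pr[\xi\ge1/2]=n^{-2}$, this has probability at most

$$n^{-2}+\min\{1,\theta\delta_b(e)\}\Pr[\xi\ge D]\ \le\ 2n^{-2}+\theta\delta_b(e)\Pr[S\text{ contains an end of }e].$$

Whenever $S$ contains an end of $e$, either the ends are separated or their common part is at least halved. While the ends are together, this can happen at most $\log n$ times. Summing over the splits, $e$ is backward with probability at most $2/n+\theta\delta_b(e)\log n$.

The values $\delta_b(e)$ along $R$, excluding its last edge, add up to at most 2. The expected number of backward edges is thus at most $3+2\theta\log n$. $\square$

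### 5.4 Counting the edges

Fix $p$ taut paths. We may assume that the graph has an edge.

**Scales and segments.** A *scale* is an integer power of two that lies in $(\ell(e)/2,\,2n\ell(e))$ for some edge $e$. Let $a_0<a_1<\dots<a_L$ be the scales. Each edge contributes a run of $O(\log n)$ consecutive powers of two, beginning at or below $\ell(e)$ and ending at or above $n\ell(e)$. Hence $L=O(\Lambda)$.

The *position* of an edge on a path $P$ is the length of the part of $P$ that precedes it. For each integer $i$, the edges of $P$ with positions in $[ia_j,(i+1)a_j)$, if there are any, form a *$j$-segment*. The length of a $j$-segment, excluding its last edge, is less than $a_j$. The whole path is one $L$-segment.

Each $(j+1)$-segment is a union of at most two $j$-segments. This is clear if $a_{j+1}=2a_j$. Otherwise $2a_j$ is not a scale, so every edge of length less than $a_{j+1}$ has length at most $a_j/n$. The positions within a $(j+1)$-segment then differ by less than $a_j$, and the claim follows.

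For each $j<L$, independently, apply Lemma 5.3 with $a=a_j$ and with $B$ the set of weights of all $j$-segments of the $p$ paths. Denote the result by $\tau_j,\sigma_j,\Pi_j(\cdot)$.

An edge of a $j$-segment $R$ is *$j$-internal* if it is internal for $\Pi_j(w(R))$. This depends on the path as well as on the edge. No edge is $0$-internal, since no edge is shorter than $a_0$. We declare every edge to be $L$-internal, and we let $\sigma_L$ be an arbitrary order.

**Crossings.** A *gap* of an order is the space between two consecutive vertices. An edge *crosses* the gaps between its ends. The following lemma is where tautness is used.

**LEMMA 5.4.** *Let $P$ be one of the paths. For every $j$ and every gap of $\sigma_j$, at most $4(1+\log n)$ of the $j$-segments of $P$ contain a $j$-internal edge that crosses the gap.*

*Proof.* For $j=L$ there is only one segment, so let $j<L$. Let $z$ be the vertex just before the gap. If a $j$-internal edge of a segment $R$ crosses the gap, then the part of $\Pi_j(w(R))$ that contains this edge also contains $z$.

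Suppose that the bound fails. By Lemma 5.3(ii), there are five such segments $R^1,\dots,R^5$, in this order along $P$, whose parts $X_1,\dots,X_5$ have the same first vertex $f$ in $\sigma_j$. Let $u_i$ be the end of the crossing edge of $R^i$ that comes before the gap. Every $u_i$ lies in the interval $[f,z]$ of $\sigma_j$, and this interval is contained in $X_2$. By Lemma 5.3(i), there is a walk $Q$ from $u_1$ to $u_5$ with $\ell(Q)<a_j$ and $w(Q)\le w(R^2)$.

Write the subpath of $P$ from $u_1$ to $u_5$ as $R_1R_2$, splitting it at the last vertex of $R^2$. Then $R_1$ contains $R^2$, so $w(Q)\le w(R_1)$. Also, $R_2$ contains the stretch from the first vertex of $R^3$ to the first vertex of $R^5$. This stretch is longer than $a_j$, since $R^4$ lies between these two segments. So $\ell(Q)<\ell(R_2)$, contradicting tautness. $\square$

**Canonical intervals.** Number the vertices $0,\dots,n-1$ according to $\sigma_j$. For $0\le k\le\lceil\log n\rceil$ and $i\ge0$, the vertices with numbers in $[i2^k,(i+2)2^k)$ form a *canonical interval* of $\sigma_j$. The canonical intervals have total size $O(n\log n)$. The $g+1$ vertices around any $g\ge1$ consecutive gaps lie in a canonical interval of size less than $4g$, as we see by taking $g\le2^k<2g$.

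For a $j$-segment $R$, consider the gaps of $\sigma_j$ crossed by its $j$-internal edges. Divide them into maximal runs of consecutive gaps, and choose a canonical interval for each run as above. Let $\mathcal Y_j(R)$ be the collection of chosen intervals. Every $j$-internal edge of $R$ has both ends in some member of $\mathcal Y_j(R)$. By Lemma 5.4, for each path $P$,

$$\sum_{R\ \text{a}\ j\text{-segment of}\ P}\ \ \sum_{Y\in\mathcal Y_j(R)}|Y|\ \le\ 16n(1+\log n).\tag{3}$$

*Proof.* (Of Theorem 5.1.) Let $q=\lceil\sqrt p\log n\rceil$. For $j<L$, call an edge *$j$-short* if some canonical interval $Y$ of $\sigma_{j+1}$ contains both of its ends and its $Y$-span in $\tau_j$ is less than $q$. Each $Y$ accounts for at most $2q|Y|$ such edges. So there are $O(qn\log n)$ $j$-short edges.

Fix one of the paths $P$. For each of its edges there is a $j<L$ such that the edge is $(j+1)$-internal but not $j$-internal. Let $Z_j$ be the number of edges of $P$ that have this property for $j$ and are not $j$-short.

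Such an edge lies in a $j$-segment $R$, which lies in a $(j+1)$-segment $R'$. Its ends lie in some $Y\in\mathcal Y_{j+1}(R')$, and its $Y$-span in $\tau_j$ is at least $q$. Let $\beta(R)$ be the number of edges of $R$ that are backward for $\tau_j$ and $\Pi_j(w(R))$. By Lemma 5.1,

$$qZ_j\ \le\ \sum_{R'}\ \sum_{Y\in\mathcal Y_{j+1}(R')}\ \sum_{R\subseteq R'}\big(3\beta(R)+2\big)|Y|.$$

The collections $\mathcal Y_{j+1}(R')$ depend only on the random choices at scale $a_{j+1}$, and the numbers $\beta(R)$ only on those at scale $a_j$. Each $R'$ contains at most two segments $R$. Lemma 5.3(iii) and (3) therefore give $\mathbb E[Z_j]=O(n\log^3 n/q)$.

Every edge of every path is either $j$-short for some $j$ or counted by one of that path's variables $Z_j$. Taking expectations, the number of distinct edges is at most

$$L\cdot O\Big(qn\log n+\frac{pn\log^3 n}{q}\Big)=O(n\sqrt p\,\Lambda\log^2 n).\qquad\square$$

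### 5.5 Preservers

We can now prove the upper bound.

**THEOREM 5.2.** *In a directed graph with $n\ge2$ vertices, no parallel edges and arbitrary real costs, any $p$ pairs have a discounted distance preserver with $O(n\sqrt p\,\Lambda\log^2 n)$ edges. If the discount is uniform, the bound is $O(n\sqrt p\log^3 n)$, and $O(n^{3/2}\log^3 n)$ edges preserve all distances from any one source.*

*Proof.* Take $H_0$, and for each reachable pair add the edges specified by Lemma 2.1. By Corollary 5.1, $O(n\sqrt p)$ of the added edges join different components.

By Lemma 5.2, the added edges inside a component form at most $p$ taut paths. If the component has $n'\ge2$ vertices, Theorem 5.1 bounds their number by $O(n'\sqrt p\,\Lambda\log^2 n)$. If it has one vertex, there are none. Summing over the components completes the proof. $\square$

The proof shows that no care is needed in choosing the paths. With a uniform discount, *any* $p$ discounted shortest paths satisfy the bound, provided that each has the fewest edges among the discounted shortest paths between its ends.

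Theorem 5.1 also applies without discounting.

**COROLLARY 5.2.** *Let a directed graph with $n\ge2$ vertices have no parallel edges, nonnegative weights, and lengths in $[1,\rho]$. For any $p$ triples $(s,t,h)$, there is a subgraph with $O(n\sqrt p\log^2 n\log(n\rho))$ edges that preserves, for each triple, the minimum weight of a path from $s$ to $t$ of length at most $h$. For unit lengths and $p\le n^2$, this is tight up to a factor of $O(\log^3 n)$.*

*Proof.* For each feasible triple, take a walk of minimum weight subject to the length bound, and of minimum length among those. It is taut: a violation of Definition 5.1 would give a strictly shorter walk that is no heavier. Now apply Theorem 5.1.

For the lower bound, take the jump graph with $N=n$ and $J=\lfloor\min\{\sqrt p,n/2\}\rfloor$, and give each $j$-jump the weight $j^2$. For $0\le r<j\le J$, use the triple $(r,r+kj,k)$ with $k=\lfloor(n-1-r)/j\rfloor$. By the Cauchy–Schwarz inequality, its unique best path consists of $k$ $j$-jumps. So all the jumps are needed. $\square$

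## 6 Approximate preservers

The prefix property fails because different targets leave different costs to be paid after a given vertex. It is recovered if we fix a bound on the total cost instead of fixing the target. In this section the discount factors are arbitrary.

**THEOREM 6.1.** *For every source $s$ and every real $D$, there is a subgraph $H$ with fewer than $2n$ edges such that $d_H(s,t)<D$ whenever $d_G(s,t)<D$.*

*Proof.* Discard the vertices that are not reachable from $s$. Define the *slack* of a walk $P$ from $s$ to be $\psi(P)=(D-c(P))/\lambda(P)$. It is positive exactly when $c(P)<D$. Also, $\psi(Pe)=(\psi(P)-c(e))/\lambda(e)$, which is strictly increasing in $\psi(P)$.

For a spanning out-tree $T$ rooted at $s$, let $T_v$ be its path to $v$. Choose $T$ to maximize $\sum_v\psi(T_v)$. Call an edge $e=(u,v)$ *improving* if $\psi(T_ue)>\psi(T_v)$.

For such an edge, $v$ lies on $T_u$, as otherwise making $u$ the parent of $v$ would increase the sum. So $e$ closes a cycle $C$ through $v$ whose other edges are in $T$, and $\psi(T_vC)>\psi(T_v)$. Traversing $C$ applies to the slack an affine map of slope $1/\lambda(C)>1$. Repeating $C$ therefore makes the slack arbitrarily large.

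Let $Z$ be the set of heads of improving edges, and let $Z^*$ be the set of vertices reachable from $Z$. Let $H$ consist of $T$, one improving edge into each vertex of $Z$, and a forest by which $Z$ reaches $Z^*\setminus Z$. Each vertex receives at most one edge outside $T$, so $H$ has fewer than $2n$ edges.

If $t\in Z^*$, then $H$ contains a walk to $t$ with positive slack. If $t\notin Z^*$, then no walk $P$ from $s$ to $t$ contains an improving edge, and induction along $P$ gives $\psi(P)\le\psi(T_t)$. In this case $T_t$ has positive slack whenever some walk to $t$ does. $\square$

**COROLLARY 6.1.** *If all costs lie in $[1,W]$ and $0<\varepsilon\le1$, then for every source $s$ there is a subgraph $H$ with $O(n\varepsilon^{-1}\log(nW))$ edges such that $d_H(s,t)\le(1+\varepsilon)d_G(s,t)$ for all $t$.*

*Proof.* For every reachable $t\ne s$, we have $1\le d_G(s,t)\le nW$. Take the union of the subgraphs of Theorem 6.1 for $D=(1+\varepsilon)^i$, over all integers $1\le i\le1+\log_{1+\varepsilon}(nW)$. $\square$

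By Theorem 4.1 with $\kappa=1$, exact preservers may need $\Omega(n^{3/2})$ edges even when $W$ is polynomial in $n$.

## 7 Open problems

With a uniform discount, do $O(n^{3/2})$ edges always suffice for a single source, as they do in acyclic graphs? With $\kappa$ discount factors, is the lower bound of $\Omega(n^{3/2}\sqrt\kappa)$ tight up to logarithmic factors? How large must a single-source preserver be when $\lambda=\frac12$ and the costs are polynomially bounded integers?
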